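# Why Do Off-Policy and On-Policy Policy Gradients Align?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off-policy policy gradient methods often optimize the excursion objective in place of the on-policy objective. Mambelli et al. (2024) state that, for a finite irreducible aperiodic chain, the two normalized objectives and their gradients agree as the discount factor tends to 1, and they bound the gradient gap. This work derives these results from one elementary inequality, applied first to the Bellman equation and then to its derivative. The proof uses no stationary distribution, no convergence theorem for Markov chains and no policy gradient formula. It also makes aperiodicity unnecessary.

## 1 Introduction

A policy is judged by its return from the initial state distribution $\mu$. Off-policy data instead follow the state distribution $d_b$ of a behavioral policy. The excursion objective of Degris et al. (2012) accommodates such data by averaging the value function over $d_b$, so it matters how much this substitution changes the problem.

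The main result of Mambelli et al. (2024) is that the change vanishes as $\gamma\to1$, both for the objectives and for their gradients. Their argument, like the related one of Wang et al. (2025), studies the long-run distribution of the state and compares it with the discounted state visitation.

We show that this study can be skipped. The two objectives are averages of the same function $(1-\gamma)V$, and the two gradients are averages of the same function $(1-\gamma)\nabla_\theta V$. It is therefore enough that $V$ and $\nabla_\theta V$ vary by a bounded amount from state to state. Each solves a Bellman equation, and a solution of such an equation can be bounded by running the chain until it reaches the state where the solution is smallest.

## 2 Background

Consider a Markov Decision Process (MDP) $(\mathcal S,\mathcal A,T,r,\mu)$ with finitely many states, a compact action space $\mathcal A\subseteq[a_l,a_u]^k$ and rewards in $[0,1]$. Put $L:=(a_u-a_l)^k$.

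The *span* of a bounded function is $\operatorname{sp}(u):=\sup u-\inf u$. Subtracting from $u$ the midpoint of its range shows that

$$\int h=0\quad\Longrightarrow\quad\Big|\int hu\Big|\le\tfrac12\operatorname{sp}(u)\int|h|, \tag{1}$$

and likewise for sums. We write $d_{TV}(\nu\|\mu):=\frac12\sum_s|\nu(s)-\mu(s)|$.

### 2.1 Discounted Reward

A policy with density $\pi_\theta(a|s)$ induces a row-stochastic matrix and a reward vector,

$$P(s,s'):=\int_{\mathcal A}\pi_\theta(a|s)T(s'|s,a)\,da,\qquad r_\pi(s):=\int_{\mathcal A}\pi_\theta(a|s)r(s,a)\,da .$$

For $\gamma\in[0,1)$, the value and action-value functions are determined by

$$V=r_\pi+\gamma PV,\qquad Q(s,a)=r(s,a)+\gamma\sum_{s'}T(s'|s,a)V(s'). \tag{2}$$

### 2.2 Policy Gradient Methods

The normalized objective of a state distribution $\nu$ is

$$J_\nu:=(1-\gamma)\sum_s\nu(s)V(s). \tag{3}$$

The on-policy objective is $J_\mu$ and the excursion objective is $J_{d_b}$. Here $d_b$ can be any distribution that does not depend on $\theta$. It may depend on $\gamma$.

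Statements about gradients fix $p\in[1,\infty]$ and assume

$$C:=\sup_{s,a}\|\nabla_\theta\pi_\theta(a|s)\|_p<\infty .$$

As in Mambelli et al. (2024), derivatives in $\theta$ are taken under the integral over $\mathcal A$. Dominated convergence justifies this when the policy derivatives are bounded near $\theta$. Then $P$, $r_\pi$ and $V=(\mathbb I-\gamma P)^{-1}r_\pi$ are differentiable.

## 3 Problem Formulation and Related Works

Our goal is the main result of Mambelli et al. (2024), which consists of their Theorem 5.1, Corollary 5.4 and Theorem 5.3. For irreducible and aperiodic $P$, the first two assert that

$$J_{d_b}-J_\mu\to0\quad\text{and}\quad\nabla_\theta J_{d_b}-\nabla_\theta J_\mu\to0\qquad\text{as }\gamma\to1, \tag{4}$$

and the third that

$$\|\nabla_\theta J_{d_b}-\nabla_\theta J_\mu\|_p\le2(1-\gamma)\,T_m\,CL\,|\mathcal S|^{3/2}\,d_{TV}(d_b\|\mu). \tag{5}$$

Here

$$T_m:=\inf\{t\ge0:P^t=P^{t+1}\}.$$

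Their definition of $T_m$ mentions only the chain started from $\mu$, but their proofs use this matrix identity. Section 6 shows that (5) would be false with the definition based on $\mu$ alone. It also shows that $T_m$ can be infinite, unlike the random strong stationary times of Diaconis and Fill (1990). In that case (5) is empty, so we prove (4) without assuming $T_m<\infty$.

The closest later work is by Wang et al. (2025). For ergodic MDPs with finitely many actions, they bound by $O(1-\gamma)$ the distance between the normalized gradient and a direction weighted by the stationary distribution. Using their bound for two starting distributions gives the gradient limit in (4) in their setting. Their route goes through the policy gradient theorem, geometric ergodicity, and an estimate of Wu et al. (2022) comparing discounted and stationary distributions. For average rewards, Kumar et al. (2024) bound derivatives of the value function modulo constants, also using convergence to stationarity.

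Both of our ingredients are known. Bounding differences of values by hitting times is classical (Ross, 1968; Bartlett and Tewari, 2009), and Zurek and Chen (2026a) give a recent discounted version. Zurek and Chen (2026b) study undiscounted inequalities of the same form as Lemma 4.2 under the name Bellman sharpness. The differentiated Bellman equation is the starting point of Sutton et al. (1999), and Tosatto et al. (2022) use such an equation to learn gradients. The contribution here is to apply the first ingredient to the second, which yields (4) and (5) directly.

## 4 Span and Hitting Times

The only consequence of irreducibility that we need is that every state is reached in finite expected time.

**Definition 4.1** (Hitting time). For the chain $(s_t)$ with transition matrix $P$, let $\tau_z:=\inf\{t\ge0:s_t=z\}$, and set

$$H:=\max_{s,z}\mathbb E_s[\tau_z],\qquad K:=\min\{H,T_m\}.$$

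Neither constant depends on $\gamma$. If $P$ is irreducible, there is $\varepsilon>0$ such that any state is reached from any other within $|\mathcal S|$ steps with probability at least $\varepsilon$. Hence $K\le H\le|\mathcal S|/\varepsilon<\infty$.

**Lemma 4.2.** *Let $P$ be irreducible and $\gamma\in[0,1]$. If $u,f\in\mathbb R^{\mathcal S}$ satisfy $u=f+\gamma Pu$, then $\operatorname{sp}(u)\le K\operatorname{sp}(f)$.*

Intuitively, shift $u$ so that its minimum is zero. Each step of the chain then earns at most $\operatorname{sp}(f)$, and the remaining value is zero once the minimizing state is reached. Appendix A contains full proofs of this lemma and of the two results below.

## 5 Why Do the Objectives Coincide?

Applying Lemma 4.2 to the value function and to its derivative bounds both gaps.

**Theorem 5.1.** *If $P$ is irreducible, then for every $\gamma\in[0,1)$,*

$$|J_{d_b}-J_\mu|\le(1-\gamma)\,K\,d_{TV}(d_b\|\mu), \tag{6}$$

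$$\|\nabla_\theta J_{d_b}-\nabla_\theta J_\mu\|_p\le(1-\gamma)\,K(1+\gamma K)\,CL\,d_{TV}(d_b\|\mu). \tag{7}$$

The first application of the lemma controls the span of $V$, and hence that of $Q$. The derivative of $V$ is the value function of a new reward, whose span is at most $CL\operatorname{sp}(Q)$. The second application therefore controls the derivative.

**Corollary 5.2.** *If $P$ is irreducible, then (4) and (5) hold.*

The limits hold because $K$ is finite. The bound holds because a finite $T_m$ is smaller than $|\mathcal S|$.

**Summary.** The spans of $V$ and of its derivatives stay bounded as $\gamma\to1$. After multiplication by $1-\gamma$, it no longer matters in the limit over which distribution they are averaged.

## 6 A Two-State Example

The following exact computation tests the bounds and explains our reading of (5). It is not used in the proofs.

Let $\mathcal S=\{0,1\}$, $\mathcal A=[-1,1]$ and $r(s,a)=s$. Nonnegative actions switch the state and negative actions keep it. For $\theta\in(0,1)$, let the policy have density $\theta$ on $[0,1]$ and $1-\theta$ on $[-1,0)$. The chain is irreducible and aperiodic, with $C=1$, $L=2$ and $H=1/\theta$.

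Let $\mu$ be uniform, and let the behavioral policy lead to state 1 with probability $3/4$ from either state. Its discounted visitation has $d_b(1)=1/2+\gamma/4$, so $d_{TV}(d_b\|\mu)=\gamma/4$. Equation (2) gives $V(1)-V(0)=(1-\gamma+2\gamma\theta)^{-1}$, and therefore

$$|\nabla_\theta J_{d_b}-\nabla_\theta J_\mu|=\frac{2\gamma(1-\gamma)}{(1-\gamma+2\gamma\theta)^2}\,d_{TV}(d_b\|\mu). \tag{8}$$

**Sharpness.** As $\gamma\to1$, (8) is asymptotic to $\frac12(1-\gamma)H^2d_{TV}(d_b\|\mu)$. Neither the rate $1-\gamma$ nor the quadratic dependence on $H$ in (7) can be improved.

**The time $T_m$.** The matrix $P$ has the eigenvalue $1-2\theta$, so $T_m=\infty$ unless $\theta=1/2$. On the other hand $\mu$ is stationary. A time defined from $\mu$ alone would be zero, and (5) would then contradict (8).

## 7 Discussion

Earlier arguments solve the differentiated Bellman equation, which produces visitation or emphatic weights. They must then show that those weights forget the starting distribution, and this is where convergence to stationarity and aperiodicity enter. Lemma 4.2 bounds the solution from the equation itself, so all of these steps disappear.

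The normalization also deserves a comment. The gradient proofs of Mambelli et al. (2024) multiply already normalized weights by a further $1-\gamma$. They thus estimate $1-\gamma$ times the left side of (5). We prove (5) for the objective (3), as it is stated, which implies the estimate with the extra factor.

The factor matters for their auxiliary Theorem 5.2, which bounds the gradient gap by $2CL|\mathcal S|^{3/2}d_{TV}(d_b\|\mu)$ for every chain. Taking $\theta=1-\gamma$ in (8) and letting $\gamma\to1$ shows that this fails for the objective (3). With the extra factor, it follows from our proof. Indeed, for any chain and $\gamma<1$, the equation $u=f+\gamma Pu$ gives $\operatorname{sp}(u)\le\operatorname{sp}(f)+\gamma\operatorname{sp}(u)$. So the proof of Theorem 5.1 applies with $(1-\gamma)^{-1}$ in place of $K$, and yields

$$(1-\gamma)\|\nabla_\theta J_{d_b}-\nabla_\theta J_\mu\|_p\le CL\,d_{TV}(d_b\|\mu).$$

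## 8 Conclusions

The alignment of the excursion and on-policy objectives follows from one span bound for the Bellman equation, and the alignment of their gradients follows from a second use of it. Both gaps are $O(1-\gamma)$ for every finite irreducible chain.

## References

- Bartlett, P. L. and Tewari, A. (2009). REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. *UAI*.
- Degris, T., White, M., and Sutton, R. S. (2012). Off-policy actor-critic. *ICML*.
- Diaconis, P. and Fill, J. A. (1990). Strong stationary times via a new form of duality. *Annals of Probability*, 18(4).
- Kumar, N., Murthy, Y., Shufaro, I., Levy, K. Y., Srikant, R., and Mannor, S. (2024). On the global convergence of policy gradient in average reward Markov decision processes. arXiv:2403.06806.
- Mambelli, D., Bongers, S., Zoeter, O., Spaan, M. T. J., and Oliehoek, F. A. (2024). When do off-policy and on-policy policy gradient methods align? arXiv:2402.12034.
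- Ross, S. M. (1968). Non-discounted denumerable Markovian decision models. *Annals of Mathematical Statistics*, 39(2).
- Sutton, R. S., McAllester, D., Singh, S., and Mansour, Y. (1999). Policy gradient methods for reinforcement learning with function approximation. *NeurIPS*.
- Tosatto, S., Patterson, A., White, M., and Mahmood, A. R. (2022). A temporal-difference approach to policy gradient estimation. *ICML*.
- Wang, W., Zhou, X., He, J., and Duan, X. (2025). Analysis of on-policy policy gradient methods under the distribution mismatch. arXiv:2503.22244.
- Wu, S., Shi, L., Wang, J., and Tian, G. (2022). Understanding policy gradient algorithms: A sensitivity-based approach. *ICML*.
- Zurek, M. and Chen, Y. (2026a). Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566.
- Zurek, M. and Chen, Y. (2026b). Optimal model-free learning in average-reward MDPs via Bellman sharpness. arXiv:2612.02786.

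## Appendix A - Proofs

### A.1 Proof of Lemma 4.2

**Lemma.** *Let $P$ be irreducible and $\gamma\in[0,1]$. If $u=f+\gamma Pu$, then $\operatorname{sp}(u)\le\min\{H,T_m\}\operatorname{sp}(f)$.*

*Proof.* Adding a constant to $u$ changes $f$ by a constant, so we may assume $\min u=u(z)=0$. Then $f(z)=-\gamma(Pu)(z)\le0$, and hence $f\le\operatorname{sp}(f)$ everywhere. Iterating the equation until the chain reaches $z$ gives, for every state $s$,

$$u(s)=\mathbb E_s\Big[\sum_{t<\tau_z}\gamma^tf(s_t)\Big]\le H\operatorname{sp}(f).$$

The remainder after $N$ iterations is $\gamma^N\mathbb E_s[u(s_N)\mathbf 1_{\tau_z>N}]$, and passing to the limit is valid because $\mathbb E_s[\tau_z]<\infty$. This proves the bound with $H$, which is all that (4) needs.

If $T_m<\infty$, then $w:=P^{T_m}u$ satisfies $w=Pw$. By the bound just proved, with $\gamma=1$ and $f=0$, it is constant. Iterating the equation $T_m$ times gives

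$$u=\sum_{t<T_m}\gamma^tP^tf+\gamma^{T_m}w .$$

Averaging does not increase the span, so $\operatorname{sp}(u)\le T_m\operatorname{sp}(f)$. ∎

### A.2 Proof of Theorem 5.1

**Theorem.** *If $P$ is irreducible, then (6) and (7) hold for every $\gamma\in[0,1)$.*

*Proof.* Rewards lie in $[0,1]$, so (2) and Lemma 4.2 give

$$\operatorname{sp}(V)\le K,\qquad\operatorname{sp}(Q)\le1+\gamma K .$$

Let a dot denote the derivative in $\theta$ along a direction $e$ with $\|e\|_q=1$, where $1/p+1/q=1$. Differentiating the first equation in (2) gives

$$\dot V=g+\gamma P\dot V,\qquad g(s):=(\dot r_\pi+\gamma\dot PV)(s)=\int_{\mathcal A}\dot\pi_\theta(a|s)\,Q(s,a)\,da .$$

We have $\int_{\mathcal A}\dot\pi_\theta(a|s)\,da=0$ and $|\dot\pi_\theta|\le C$. By (1), $|g|\le\frac12CL(1+\gamma K)$, so $\operatorname{sp}(g)\le CL(1+\gamma K)$. Lemma 4.2 now gives

$$\operatorname{sp}(\dot V)\le K(1+\gamma K)\,CL .$$

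Finally, apply (1) with $h=(1-\gamma)(d_b-\mu)$. Taking $u=V$ gives (6). Taking $u=\dot V$ and the supremum over $e$ gives (7). ∎

### A.3 Proof of Corollary 5.2

**Corollary.** *If $P$ is irreducible, then (4) and (5) hold.*

*Proof.* The constant $K$ is finite and independent of $\gamma$, and $d_{TV}\le1$. So (6) and (7) give (4).

For (5), suppose $T_m<\infty$. Since $P$ has the eigenvalue 1, the definition of $T_m$ says that its minimal polynomial is $x^{T_m}(x-1)$. The degree of this polynomial is at most $|\mathcal S|$, so

$$K(1+\gamma K)\le T_m(1+T_m)\le T_m|\mathcal S| .$$

Substituting in (7) gives (5), with $|\mathcal S|$ in place of the larger factor $2|\mathcal S|^{3/2}$. ∎
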